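\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\begin{document}
\title{Nearly Optimal Barrier Parameters for Approximating\\ the Quantum Rate-Distortion Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
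\maketitle

\begin{abstract}
He, Saunderson and Fawzi compute the entanglement-assisted rate-distortion function, for an $n$-dimensional source and an $m$-dimensional output, using a self-concordant barrier with parameter $nm+1$. This parameter is optimal for the cone they use, and they leave open whether other formulations can do better. We show that the answer is governed by the slope of the rate-distortion curve. First, for every distortion matrix $0\preceq\Delta\preceq\II$ and every cap $\kappa\geq1$ on the slope, we construct a formulation with additive error $\eps$ and barrier parameter $O(m+n\kappa\operatorname{polylog}(nm\kappa/\eps))$. When $m=n$, the error is inverse polynomial, and the allowed distortion exceeds its minimum by a constant, the parameter drops from quadratic to nearly linear in $n$. Second, we prove a lower bound for all convex formulations of the slope-capped problem in which the source state enters linearly, with any number of auxiliary variables. For $m\leq n$ and inverse polynomial error, the two results show that the best parameter, in the worst case over $\Delta$, is $n^{1+o(1)}\min\{\kappa,m\}$.
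\end{abstract}

\section{Introduction}\label{sec:intro}

The negative conditional entropy of a positive semidefinite matrix $X$ on $\mathbb{C}^n\otimes\mathbb{C}^m$ is the convex function
\[
 \varphi(X)\coloneqq S(X\,\|\,\II\otimes\tr_1X)=-S(X)+S(\tr_1X).
\]
Here $S(\cdot)$ is the von Neumann entropy, $S(\cdot\|\cdot)$ is the quantum relative entropy, and $\tr_i$ traces out the $i$-th factor. Fix a distortion matrix $\Delta$, normalized so that $0\preceq\Delta\preceq\II$. The entanglement-assisted rate-distortion function~\cite{DHW} of a source state $W$ at distortion level $D$ is
\begin{equation}\label{eq:rd}
 R(W,D)=S(W)+\min\{\varphi(X):\ \tr_2X=W,\ \inp{\Delta}{X}\leq D,\ X\succeq0\}.
\end{equation}
He, Saunderson and Fawzi~\cite{HSF} solve~\eqref{eq:rd} with an interior-point method. They prove that
\begin{equation}\label{eq:hsf}
 (t,X)\mapsto-\log(t-\varphi(X))-\log\det X
\end{equation}
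is a self-concordant barrier for the epigraph of $\varphi$, and that its parameter $nm+1$ is the least possible. They also point out that such an optimality statement concerns one cone, and that another model of the same optimization problem might have a smaller parameter. This matters because the iteration bounds of interior-point methods scale with the square root of the parameter. In this paper we study how much can be gained by changing the model.

\paragraph{Reducing barrier parameters}
The general tools for reducing a barrier parameter replace the size of the constraints by the dimension of the domain. The universal barrier of a $d$-dimensional convex set has parameter $d$~\cite{NN,LY}. Tractable barriers which match this up to logarithms are known for polytopes~\cite{LS} and, more recently, for spectrahedra~\cite{SZ}. The dual of~\eqref{eq:rd} has $n^2+1$ variables, so a bound of this kind gives essentially nothing when $m\leq n$. On the other side, the lower bounds in~\cite{FS,HSF} are tied to the exact epigraph in the variable $X$. The following special case shows that they need not reflect the optimization problem.

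\begin{example}\label{ex:ef}
Let $m=n\geq2$, $W=\diag(w)$ and $u_i=\sqrt{w_i}$. The entanglement fidelity distortion is $\Delta=\II-\sum_{i,j}u_iu_j\,e_ie_j^\top\otimes e_ie_j^\top$. By~\cite[Theorem 4.13]{HSF23}, problem~\eqref{eq:rd} then has a solution of the form
\[
 X=\sum_{i\neq j}y_{ij}\,e_ie_i^\top\otimes e_je_j^\top+\sum_{i,j}Z_{ij}\,e_ie_j^\top\otimes e_ie_j^\top.
\]
The corresponding slice of the epigraph has optimal parameter $n^2+1$~\cite[Section 5.2.1]{HSF}. For such $X$, the value $\varphi(X)$ is the minimum of $\sum_{i\neq j}y_{ij}\log(y_{ij}/\sigma_j)+S(Z\|\diag\sigma)$ over probability vectors $\sigma$. If we fix the row sums $v_i=\sum_{j\neq i}y_{ij}$, the log-sum inequality shows that it is optimal to take $y_{ij}$ proportional to $\sigma_j$ in each row. Writing $J=\one\one^\top-\II$, we find that $R(W,D)-S(W)$ is the minimum of
\[
 S\bigl(\diag(v)\oplus Z\,\big\|\,\diag(J\sigma)\oplus\diag(\sigma)\bigr)
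\]
over $\diag(v)\oplus Z\oplus\diag(\sigma)\succeq0$ with $v_i+Z_{ii}=w_i$, $\one^\top\sigma=1$ and $u^\top Zu\geq1-D$. Both arguments are images of a $3n\times3n$ matrix under positive maps. Hence, by~\cite[Corollary 1.3]{HSF}, the epigraph of this objective has a barrier with parameter $3n+1$.
\end{example}

This example relies on symmetry. Our results concern arbitrary distortion matrices.

\paragraph{Slopes and models}
Write $\mathcal D_n$ for the $n\times n$ density matrices. For $\kappa\geq1$, $W\in\mathcal D_n$ and $D\in[0,1]$, define the \emph{slope-capped} problem
\begin{equation}\label{eq:psi}
 \psi_\kappa(W,D)\coloneqq\min\bigl\{\varphi(X)+\kappa\max\{\inp{\Delta}{X}-D,0\}:\ \tr_2X=W,\ X\succeq0\bigr\}.
\end{equation}
This covers both standard ways of computing the rate-distortion curve. At $D=0$ it is the Lagrangian problem with slope $\kappa$, as used in~\cite{HSF23}. If instead some feasible $X_0$ in~\eqref{eq:rd} has distortion at most $D-\delta$, where $\delta>0$, then
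\begin{equation}\label{eq:exact}
 R(W,D)=S(W)+\psi_\kappa(W,D)\qquad\text{whenever }\kappa\geq2\log(n)/\delta.
\end{equation}
Indeed, a point whose distortion exceeds $D$ by $s$ becomes feasible when it is mixed with $X_0$ with weight $s/(s+\delta)$. Since $|\varphi|\leq\log n$ on density matrices, this raises $\varphi$ by at most $2s\log(n)/\delta$.

A single instance can always be modelled by its answer, so a meaningful model has to serve a family of instances. We fix $\Delta$ and $\kappa$, and require the data $(W,D)$ to enter linearly.

\begin{definition}\label{def:model}
An \emph{$\eps$-model of $\psi_\kappa$ with parameter $\nu$} consists of a finite-dimensional closed convex set $\mathcal C$ with a $\nu$-self-concordant barrier, and affine maps $x\mapsto A(x)\in\HH^n$ and $x\mapsto\theta(x)\in\RR$, such that
\[
 \Bigl|\,\sup_{x\in\mathcal C}\{\inp{A(x)}{W}-\theta(x)D\}-\psi_\kappa(W,D)\Bigr|\leq\eps\qquad\text{for all }W\in\mathcal D_n,\ D\in[0,1].
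\]
\end{definition}

The set, its dimension and its barrier may depend arbitrarily on $\Delta$, $\kappa$ and $\eps$. The definition also covers standard form conic programs in which $(W,D)$ enters the right-hand side affinely and the dual is strictly feasible. For these one passes to the dual program, since conjugation preserves the parameter of a logarithmically homogeneous barrier~\cite[Theorem 2.4.4]{NN}. In this way~\eqref{eq:hsf}, together with two scalar slack variables, gives a $0$-model with parameter $nm+3$.

\paragraph{Contributions}
In Section~\ref{sec:upper} we construct, for every $0\preceq\Delta\preceq\II$ and $0<\eps\leq1$, an $\eps$-model with parameter
\[
 O\bigl(m+n\kappa\,[\log^2(2nm\kappa/\eps)+\log^7(2nm)]\bigr).
\]
The barrier replaces the $nm\times nm$ determinant in~\eqref{eq:hsf} by determinants of two auxiliary matrices of orders $m$ and $n$. Suppose that $m=n$, the error is inverse polynomial, and the margin $\delta$ in~\eqref{eq:exact} is constant. Then the factor $\sqrt\nu$ in the iteration bound for~\eqref{eq:rd} falls from $n$ to $\sqrt n\operatorname{polylog}(n)$.

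In Section~\ref{sec:lower} we show that the linear dependence on the slope is necessary, even for constant error and for diagonal distortion matrices with entries $0$ and $1$. Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with the model from~\cite{HSF} when $\kappa>m$, give the following.

\begin{corollary}\label{cor:main}
Fix $a>0$. Let $m\leq n$, $\kappa\geq1$ and $n^{-a}\leq\eps\leq1/50$. Let $\nu^*$ be the supremum, over $0\preceq\Delta\preceq\II$, of the infimum of the parameters of $\eps$-models of $\psi_\kappa$. Then, uniformly in $m$, $\kappa$ and $\eps$ as $n\to\infty$,
\[
 \nu^*=n^{1+o(1)}\min\{\kappa,m\}.
\]
If also $\kappa\leq m\exp(-C\sqrt{\log m})$ for a suitable absolute constant $C$, then $\nu^*$ equals $n\kappa$ up to factors polylogarithmic in $n$.
\end{corollary}

\section{Preliminaries}

\paragraph{Notation}
We assume $n\geq2$ and $m\geq1$. Logarithms are natural unless a base is shown. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences. The space of $n\times n$ Hermitian matrices is $\HH^n$, and $\inp XY=\tr[XY]$. We write $\norm\cdot$ and $\norm\cdot_F$ for the operator and Frobenius norms.

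\paragraph{Derivatives}
We abbreviate the first three derivatives of $F$ in a direction $H$ by $F'[H]$, $F''[H]$ and $F'''[H]$. Let $\mathcal C$ be a closed convex set with nonempty interior. A convex $C^3$ function $F$ on $\interior\mathcal C$ is a \emph{$\nu$-self-concordant barrier} if it tends to $+\infty$ at the boundary and
\[
 |F'''[H]|\leq2F''[H]^{3/2},\qquad F'[H]^2\leq\nu F''[H].
\]
The second inequality says that $e^{-F/\nu}$ is concave, and the constants $\nu$ in it add when functions are added. The first, together with the boundary behaviour, implies that $x+H\in\mathcal C$ whenever $F''[H]\leq1$ at $x$; see~\cite[Chapter 2]{NN}. We differentiate optimal values by the following consequence of Taylor's theorem.

\begin{fact}\label{fact:env}
Let $\phi(t,u)$ be smooth, and let $u(t)$ be a smooth curve of critical points of $\phi(t,\cdot)$. If $\tilde u(t)$ is smooth and $\tilde u(t)=u(t)+O(t^2)$, then $\phi(t,\tilde u(t))=\phi(t,u(t))+O(t^4)$. In particular, these two functions have the same first three derivatives at $t=0$.
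\end{fact}

\paragraph{Entropy}
The function $\varphi$ is continuous, convex and positively homogeneous, and $|\varphi(X)|\leq\log(n)\tr X$. For $X\in\mathcal D_{nm}$, it is the infimum of $S(X\|\II\otimes Y)$ over positive definite $Y\in\mathcal D_m$; see~\cite[Chapter 5]{Watrous}. For $K\in\HH^{nm}$ define
\[
 h(K)\coloneqq\max_{X\in\mathcal D_{nm}}\{\inp KX-\varphi(X)\}.
\]
This function is convex, and $h(K+s\II)=h(K)+s$. The Gibbs variational principle gives
\begin{equation}\label{eq:gibbs}
 e^{h(K)}=\sup_{Y\succ0,\ \tr Y=1}\tr\exp(K+\II\otimes\log Y).
\end{equation}
The bound on $|\varphi|$ gives
\begin{equation}\label{eq:hmax}
 |h(K)-\lambda_{\max}(K)|\leq\log n.
\end{equation}

\section{Barriers adapted to the slope}\label{sec:upper}

Fix $0\preceq\Delta\preceq\II$, $\kappa\geq1$ and $0<\eps\leq1$. Set
\begin{gather*}
 b=2\kappa+2+\log n,\qquad \eta=\frac{\eps^3}{4nmb^4},\qquad \beta=6+\log(n^2/\eta),\\
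 q=\lceil\log_2(2nm)\rceil,\qquad \lambda=25\kappa(\beta^2+q^7).
\end{gather*}
The variables of our model are $(\theta,A)\in\RR\times\HH^n$. We write
\[
 K=A\otimes\II-\theta\Delta,\qquad M=(1+\log n)\II-K,
\]
and take as the feasible set
\begin{equation}\label{eq:C}
 \mathcal C=\{(\theta,A):\ 0\leq\theta\leq\kappa,\ e^{h(K)}+\eta\norm K_F^2\leq1\}.
\end{equation}
By~\eqref{eq:hmax}, $M\succeq\II$ on $\mathcal C$. The barrier has two main terms. The first enforces the entropic constraint:
\begin{align*}
 f(K)&=\sup_{Y\in\HH^m,\ Y\succ0}\{g(K,Y)+\log\det Y\},\\
 g(K,Y)&=\tr\exp(K+\II\otimes\log Y)-(1-\eta\norm K_F^2)\tr Y.
\end{align*}
The second supplies the curvature needed to control the third derivative of $f$:
\begin{equation}\label{eq:V}
 V(M)=\min_{P\in\HH^n,\ P\succ0}\Bigl\{\frac1q\tr\bigl[(M^{-1}(P\otimes\II))^q\bigr]-\log\det P\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:upper}
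Let $0\preceq\Delta\preceq\II$, $\kappa\geq1$ and $0<\eps\leq1$, and put
\[
 F(\theta,A)=f(K)+\lambda V(M)-\lambda n\log\theta-\log(\kappa-\theta).
\]
There is an absolute constant $C_0$ such that $C_0F$ is a self-concordant barrier for the set~\eqref{eq:C} with parameter
\[
 C_0(m+2\lambda n+1)=O\bigl(m+n\kappa\,[\log^2(2nm\kappa/\eps)+\log^7(2nm)]\bigr).
\]
With the objective $\inp AW-\theta D$, this set is an $\eps$-model of $\psi_\kappa$.
\end{theorem}

We treat the accuracy of the model and the two terms separately, and combine them in Section~\ref{sec:proof}.

\subsection{Accuracy of the model}

The minimax theorem lets us write the penalty in~\eqref{eq:psi} as an outer maximum over $\theta\in[0,\kappa]$. For fixed $\theta$, the function $W\mapsto\min\{\varphi(X)+\theta\inp\Delta X:\tr_2X=W,\ X\succeq0\}$ is closed and sublinear, so it is the supremum of its linear minorants. Therefore
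\begin{equation}\label{eq:dual}
 \psi_\kappa(W,D)=\sup\{\inp AW-\theta D:\ 0\leq\theta\leq\kappa,\ h(A\otimes\II-\theta\Delta)\leq0\}.
\end{equation}

\begin{lemma}\label{lem:accuracy}
The set $\mathcal C$ is compact and convex, and its defining inequalities can be satisfied strictly. For all $W\in\mathcal D_n$ and $D\in[0,1]$, the maximum of $\inp AW-\theta D$ over $\mathcal C$ lies between $\psi_\kappa(W,D)-\eps$ and $\psi_\kappa(W,D)$.
\end{lemma}
\begin{proof}
Compactness and convexity are clear, and the upper bound follows from~\eqref{eq:dual}. Let $(\theta,A)$ be feasible in~\eqref{eq:dual}. Testing the constraint on pure product states gives $A\preceq\kappa\II$. Put $T=b^2/(2\eps)\geq\kappa+1$, and let $A_T\succeq A$ be obtained by raising every eigenvalue of $A$ below $-T$ to $-T$. We claim that
\begin{equation}\label{eq:clip}
 h(A_T\otimes\II-\theta\Delta)\leq\eps/2.
\end{equation}

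Let $\Pi$ be the spectral projector of $A\otimes\II$ for $[-T,\infty)$. Given $X\in\mathcal D_{nm}$, write $X_1=\Pi X\Pi$, $X_2=(\II-\Pi)X(\II-\Pi)$ and $p=\tr X_2$. The matrix $X_1+X_2$ is the average of $X$ and its conjugate by a unitary on the first factor, so $\varphi(X_1+X_2)\leq\varphi(X)$. We have $S(X_1+X_2)=S(X_1)+S(X_2)$. Concavity of $S$, and the bound $2\sqrt p$ on the binary entropy of $p$, give
\[
 S(\tr_1X_1+\tr_1X_2)\geq S(\tr_1X_1)+S(\tr_1X_2)-2\sqrt p.
\]
Since $\varphi(X_2)\geq-p\log n$, it follows that $\varphi(X_1)\leq\varphi(X)+p\log n+2\sqrt p$. By Cauchy--Schwarz, $X-X_1=(\II-\Pi)X+\Pi X(\II-\Pi)$ has trace norm at most $2\sqrt p$. Feasibility of $(\theta,A)$ now gives
\begin{align*}
 \inp{A_T\otimes\II}{X}=\inp{A\otimes\II}{X_1}-Tp
 &\leq\varphi(X_1)+\theta\inp\Delta{X_1}-Tp\\
 &\leq\varphi(X)+\theta\inp\Delta X+b\sqrt p-Tp.
\end{align*}
As $b\sqrt p-Tp\leq b^2/(4T)=\eps/2$, this proves~\eqref{eq:clip}.

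Let $A'=A_T-\eps\II$ and $K'=A'\otimes\II-\theta\Delta$. Then $\norm{K'}\leq2T$, so
\[
 e^{h(K')}+\eta\norm{K'}_F^2\leq e^{-\eps/2}+\eps/4<1.
\]
Thus $(\theta,A')\in\mathcal C$ and $\inp{A'}W\geq\inp AW-\eps$. Starting from $\theta=\kappa/2$ and $A=-\log(n)\II$ produces a strictly feasible point.
\end{proof}

\subsection{The entropic term}

The function $g$ is convex in $K$ and concave in $Y$. Two known results control its higher derivatives in each variable separately.

\begin{lemma}\label{lem:onevar}
Let $L,H,Y,G$ be Hermitian matrices of the same order.
\begin{enumerate}[label=(\roman*)]
\item (Stahl~\cite{Stahl}) There is a finite positive measure $\mu$ on $[-\norm H,\norm H]$ such that $\tr e^{L+tH}=\int e^{ty}\,d\mu(y)$ for all real $t$.
\item (after Epstein~\cite{Epstein}) Suppose that $Y\succ0$ and $\pm G\preceq Y$. Then $v(s)=\tr\exp(L+\log(Y+sG))$ satisfies $|v^{(k)}(0)|\leq-12v''(0)$ for $k=3,4$.
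\end{enumerate}
\end{lemma}

Part (i) is the Bessis--Moussa--Villani conjecture, after shifting $H$ by a multiple of the identity. The next lemma passes from such separate bounds to the mixed derivatives. It is proved in Appendix~\ref{app}, together with part (ii).

\begin{lemma}\label{lem:saddle}
Let $\phi(t,s)$ be smooth on a neighbourhood of $[-1,1]^2$. Suppose that on this square
\[
 |\partial_t^k\phi|\leq12\,\phi_{tt},\qquad|\partial_s^k\phi|\leq-12\,\phi_{ss}\qquad(k=3,4).
\]
Then every third-order partial derivative of $\phi$ at the origin is at most $C(\phi_{tt}-\phi_{ss})(0,0)$ in absolute value.
\end{lemma}

\begin{lemma}\label{lem:f}
The function $f$ is smooth and convex on $\Omega=\{K:e^{h(K)}+\eta\norm K_F^2<1\}$, and tends to $+\infty$ at the boundary of $\Omega$. At each $K\in\Omega$ and for each $H\in\HH^{nm}$:
\begin{enumerate}[label=(\roman*)]
\item $f'[H]^2\leq mf''[H]$.
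\item If $f''[H]\leq1/4$ and $\pm\beta H\preceq(1+\log n)\II-K$, then $|f'''[H]|\leq C$.
\end{enumerate}
\end{lemma}
\begin{proof}
As a supremum of continuous convex functions, $f$ is convex and lower semicontinuous on $\HH^{nm}$. The function $g(K,\cdot)$ is concave and positively homogeneous. If $K\in\Omega$, then~\eqref{eq:gibbs} bounds $g(K,Y)$ above by a negative multiple of $\tr Y$. The supremum is therefore attained at a unique nondegenerate critical point $Y(K)$, which is smooth in $K$.

If $K$ lies on the boundary of $\Omega$, choose positive definite $Y_j\in\mathcal D_m$ with $g(K,Y_j)\geq-1/j$. Superadditivity gives $g(K,\II+jY_j)\geq g(K,\II)-1$, while $\det(\II+jY_j)\geq1+j$. Hence $f(K)=+\infty$, and lower semicontinuity gives the boundary behaviour.

Optimizing over the scale of $Y$ shows that
\[
 e^{-f(K)/m}=\frac em\,\inf_{Y\succ0}\frac{-g(K,Y)}{(\det Y)^{1/m}}\qquad(K\in\Omega).
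\]
This is an infimum of concave functions of $K$, which proves (i).

For (ii), let $Y=Y(K)$, let $G$ be the derivative of $Y(K+tH)$ at $t=0$, and put $\hat G=Y^{-1/2}GY^{-1/2}$. Write $Y_s=Y+sG$ and $\phi(t,s)=g(K+tH,Y_s)$. Differentiating the optimality condition and pairing it with $G$ gives $\phi_{ts}+\phi_{ss}=\norm{\hat G}_F^2$ at the origin. By Fact~\ref{fact:env},
\begin{equation}\label{eq:fder}
 f''[H]=\phi_{tt}-\phi_{ss}+\norm{\hat G}_F^2,\qquad
 f'''[H]=(\partial_t+\partial_s)^3\phi+2\tr\hat G^3,
\end{equation}
with all derivatives taken at the origin. Since $\phi_{tt}\geq0\geq\phi_{ss}$, we obtain $\norm{\hat G}_F\leq1/2$. It remains to check the hypotheses of Lemma~\ref{lem:saddle}.

For $|s|\leq1$ we have $\pm G\preceq Y/2\preceq Y_s$, so the bounds in $s$ follow from Lemma~\ref{lem:onevar}(ii). Now fix such an $s$, and use Lemma~\ref{lem:onevar}(i) to write
\[
 u(t)\coloneqq\tr\exp(K+tH+\II\otimes\log Y_s)=\int e^{ty}\,d\mu(y).
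\]
By assumption $K\pm\beta H\preceq(1+\log n)\II$. Monotonicity of the trace exponential gives
\[
 \int e^{\beta|y|}\,d\mu(y)\leq u(\beta)+u(-\beta)\leq2en^2\tr Y_s.
\]
For $|y|\geq1$ we have $y^4e^{|y|}\leq e^{5|y|}\leq e^{5-\beta}e^{\beta|y|}$. By the choice of $\beta$,
\[
 \int_{|y|>1}y^4e^{|y|}\,d\mu(y)\leq2\eta\tr Y_s.
\]
This integral vanishes if $\norm H\leq1$. In all cases it is therefore at most $2\eta\norm H_F^2\tr Y_s$. Splitting the integral for $u^{(k)}$ at $|y|=1$, we conclude that for $|t|\leq1$ and $k=3,4$,
\[
 |\partial_t^k\phi|=|u^{(k)}(t)|\leq u''(t)+2\eta\norm H_F^2\tr Y_s=\phi_{tt}.
\]
Lemma~\ref{lem:saddle} and~\eqref{eq:fder} now give (ii).
\end{proof}

\subsection{The curvature term}

Lemma~\ref{lem:f} asks us to control the direction $H$ relative to $M$. The function $-\log\det M$ would do this, but its parameter is $nm$. The function $V$ has parameter only $n$. It achieves the same control, with a loss which is linear in the distance from $M$ to a matrix of the form $M_0\otimes\II$.

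\begin{lemma}\label{lem:V}
The function $V$ is smooth and convex on the positive definite matrices in $\HH^{nm}$. Let $M\succ0$, $H\in\HH^{nm}$ and $\hat H=M^{-1/2}HM^{-1/2}$. The derivatives of $V$ at $M$ satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item $V'[H]^2\leq nV''[H]$ and $V''[M]=n$.
\item $|V'''[H]|\leq48q^3\bigl(\norm{\hat H}+\sqrt{qV''[H]}\bigr)V''[H]$.
\item If $H=B\otimes\II$ and $M\preceq M_0\otimes\II\preceq\chi M$ for some $B,M_0\in\HH^n$, then $\norm{\hat H}^2\leq8\chi V''[H]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi(M,P)$ be the objective in~\eqref{eq:V}. Its first term is convex in $P$ and grows at least linearly. Hence the minimizer is unique and nondegenerate, and depends smoothly on $M$. Congruence by a fixed invertible matrix $Q\otimes\II$ changes $V$ by a constant and preserves all the assertions. We may therefore assume that the minimizer at $M$ is $P=\II$. With $\Sigma=M^{-1}$, the optimality condition becomes
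\begin{equation}\label{eq:stat}
 \tr_2\Sigma^q=\II.
\end{equation}

For Hermitian $U$, write $\norm U_\Sigma^2=\tr[\Sigma^qU^2]$. For nonnegative exponents $a_i$ with sum $q$, we have
\begin{equation}\label{eq:holder}
\begin{aligned}
 |\tr[\Sigma^{a_1}U_1\Sigma^{a_2}U_2]|&\leq\max_i\norm{U_i}_\Sigma^2,\\
 |\tr[\Sigma^{a_1}U_1\Sigma^{a_2}U_2\Sigma^{a_3}U_3]|&\leq\max_i\norm{U_i}\cdot\max_i\norm{U_i}_\Sigma^2.
\end{aligned}
\end{equation}
To see this, allow complex exponents with sum $q$. One or two applications of the three-lines theorem reduce each bound to the case where one exponent has real part $q$ and the others are imaginary. In that case, split $\Sigma^q$ between its two neighbours and apply Cauchy--Schwarz.

Let $\dot P$ be the derivative of the minimizer along $M+tH$, and put $U=\dot P\otimes\II$. By~\eqref{eq:stat}, $\norm U\leq\norm U_\Sigma=\norm{\dot P}_F$. Fact~\ref{fact:env}, applied with the curve $e^{t\dot P}$, gives
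\begin{equation}\label{eq:curve}
 V(M+tH)=\frac1q\tr\bigl[(\Sigma^{1/2}(\II+t\hat H)^{-1}\Sigma^{1/2}e^{tU})^q\bigr]-t\tr\dot P+O(t^4).
\end{equation}
If $(\II+t\hat H)^{-1}$ is replaced by $e^{-t\hat H}$, the trace becomes the $2q$-th power of the Schatten $2q$-norm of $e^{-t\hat H/2}\Sigma^{1/2}e^{tU/2}$. For complex $t$ this norm depends only on the real part of $t$, so it is log-convex on $\RR$ by the three-lines theorem. Since $(\II+t\hat H)^{-1}=e^{-t\hat H}+\frac12t^2\hat H^2+O(t^3)$, it follows that
\begin{equation}\label{eq:Vhess}
 V''[H]\geq\norm{\hat H}_\Sigma^2.
\end{equation}
In particular, $V$ is convex. As $V'[H]=-\tr[\Sigma^q\hat H]$ and $\tr\Sigma^q=n$, Cauchy--Schwarz gives the inequality in (i). The identity in (i) follows from $V(sM)=V(M)-n\log s$.

For (ii), first hold $P=\II$ fixed. The coefficient of $t^2$ in $\tr[(\Sigma(\II+t\hat H)^{-1})^q]$ has $\binom{q+1}2$ terms, so~\eqref{eq:holder} gives $\Phi_{MM}[H,H]\leq(q+1)\norm{\hat H}_\Sigma^2$. We also have
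\[
 V''[H]=\Phi_{MM}[H,H]-\Phi_{PP}[\dot P,\dot P],\qquad\Phi_{PP}[\dot P,\dot P]\geq\norm{\dot P}_F^2.
\]
Together with~\eqref{eq:Vhess}, these give $\norm{\dot P}_F^2\leq q\norm{\hat H}_\Sigma^2\leq qV''[H]$. The trace in~\eqref{eq:curve} has $2q$ factors depending on $t$. Its coefficient of $t^3$ is thus a combination of at most $(2q)^3$ traces as in~\eqref{eq:holder}, with $U_i\in\{\hat H,U\}$ and with weights in $[-1,1]$. Multiplying by $3!/q$ gives (ii).

For (iii), note that $\norm\Sigma\leq n^{1/q}\leq2$. The scalar inequality $x^{q+1}\geq\frac12x^q-2^{-q-1}$ for $x\geq0$, together with~\eqref{eq:stat} and $2^q\geq2m$, gives $\tr_2\Sigma^{q+1}\succeq\II/4$. The hypothesis on $M$ implies
\[
 (BM_0^{-1}B)\otimes\II\ \preceq\ H\Sigma H\ \preceq\ \chi\,(BM_0^{-1}B)\otimes\II.
\]
Consequently
\[
 \norm{\hat H}_\Sigma^2=\tr[\Sigma^{q+1}H\Sigma H]\geq\tfrac14\tr[BM_0^{-1}B],\qquad
 \norm{\hat H}^2\leq\norm\Sigma\,\norm{H\Sigma H}\leq2\chi\tr[BM_0^{-1}B].
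\]
Combining these with~\eqref{eq:Vhess} proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

The accuracy statement is Lemma~\ref{lem:accuracy}. That lemma also shows that $\interior\mathcal C$ is described by the strict versions of the inequalities in~\eqref{eq:C}. Since $M\succeq\II$ on the compact set $\mathcal C$, the term $V(M)$ is bounded there. By Lemmas~\ref{lem:f} and~\ref{lem:V}, the function $F$ is smooth and convex on $\interior\mathcal C$, tends to $+\infty$ at the boundary, and satisfies $(F')^2\leq(m+2\lambda n+1)F''$.

Take a direction $(\dot\theta,\dot A)$ in which $F''\leq1/4$. Put $\alpha=\dot\theta/\theta$, and let $H=\dot\theta\Delta-\dot A\otimes\II$ be the induced change in $M$. The change in $K$ is $-H$. Every term of $F$ is convex, so
\[
 f''[H]\leq\tfrac14,\qquad V''[H]\leq\frac1{4\lambda},\qquad n\alpha^2\leq\frac1{4\lambda}.
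\]
The matrix $\Delta$ cancels in $H-\alpha M$, so $H-\alpha M=B\otimes\II$ for some $B\in\HH^n$. Moreover,
\[
 \sqrt{V''[B\otimes\II]}\leq\sqrt{V''[H]}+|\alpha|\sqrt n\leq\lambda^{-1/2}.
\]
Let $M_0=(1+\log n+\kappa)\II-A$. As $M\succeq\II$, we have $M\preceq M_0\otimes\II\preceq M+\kappa\II\preceq2\kappa M$. Lemma~\ref{lem:V}(iii) gives
\[
 \norm{M^{-1/2}HM^{-1/2}}\leq|\alpha|+4\sqrt{\kappa/\lambda}\leq5\sqrt{\kappa/\lambda}=(\beta^2+q^7)^{-1/2}.
\]
Now Lemma~\ref{lem:f}(ii) gives $|f'''[H]|\leq C$, and Lemma~\ref{lem:V}(ii) gives $\lambda|V'''[H]|\leq C$. The two scalar terms are self-concordant, so their third derivatives are bounded too.

We have shown that $F''\leq1/4$ implies $|F'''|\leq C$. Scaling the direction gives $|F'''|\leq8C(F'')^{3/2}$ in general, so we may take $C_0=16C^2$.\qed

\subsection{Comparison to prior works}

The potential~\eqref{eq:V} belongs to the family of Lewis weight barriers introduced by Lee and Sidford~\cite{LS}. Its closest relative is the matrix version of Song and Zhang~\cite{SZ}, who also minimize a trace power minus a log-determinant and differentiate along exponential curves. Their weight matrix is indexed by the variables, so here it would have order about $n^2$. Ours has order $n$, and Lemma~\ref{lem:V}(iii) quantifies what this costs.

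Lemma~\ref{lem:f}(ii) is in the spirit of Bach's generalized self-concordance~\cite{Bach}. Partial maximization of self-concordant saddle functions was studied by Nemirovski~\cite{Nem}, and Epstein's method was used to prove self-concordance in~\cite{HSF25}. Recovering mixed derivatives from pure ones is a classical idea; see, for example,~\cite{Journe}.

\section{Lower bounds for arbitrary models}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n\geq2$, $m\geq1$ and $\kappa\geq1$, and put
\[
 n_0=\min\{n,m\},\qquad\bar\kappa=\min\bigl\{\kappa,\ n_0e^{-C\sqrt{\log n_0}}\bigr\},\qquad r=\log(8n).
\]
There is a diagonal distortion matrix with entries in $\{0,1\}$ such that every $(1/50)$-model of $\psi_\kappa$ has parameter at least $cn\bar\kappa/r^5$. If $\bar\kappa\geq Cr^2$, the bound improves to $cn\bar\kappa/r^2$. Both bounds hold even if the model is only required to be accurate at $D=0$.
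\end{theorem}

The growth with $\kappa$ is a quantum effect. If only diagonal sources are allowed, we can project the feasible set of~\eqref{eq:dual} onto $\theta$ and the diagonal of $A$. The universal barrier then has parameter $n+1$ for every slope.

\subsection{A probabilistic criterion}

Corners and recession directions need not survive approximation, so we use a more robust test. Let $\EE$ denote expectation over a uniformly random $w\in\{0,2\}^k$. The next lemma says that a barrier parameter must be large if random reweighting of many slacks noticeably lowers their minimal sum.

\begin{lemma}\label{lem:criterion}
Let $\mathcal C$ have a $\nu$-self-concordant barrier, and let $y:\mathcal C\to\RR^k_+$ be affine. Let $L,\gamma>0$. Suppose that there are points $x_w\in\mathcal C$, for $w\in\{0,2\}^k$, with
\[
 \norm{y(x_w)}_\infty\leq L,\qquad\EE\inp w{y(x_w)}\leq\inf_{x\in\mathcal C}\inp\one{y(x)}-\gamma k.
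\]
Then $\nu\geq k\gamma^2/(8L^2\log(4L/\gamma))$.
\end{lemma}
\begin{proof}
Let $p_0$ be the infimum above. The hypotheses give $\gamma k\leq p_0\leq Lk$. Put $\delta=\gamma/(4L)\leq1/4$ and $t=\gamma/(2L^2)$. Let $F$ be the barrier. For $\rho>0$, let $F_\rho(x)=F(x)+\rho\norm x_2^2$ and define
\[
 G(w)=\min_{x\in\interior\mathcal C}\{F_\rho(x)+t\inp w{y(x)}\}\qquad(w\in\RR^k).
\]
The minimizer $x(w)$ exists and is unique. Implicit differentiation gives
\[
 \partial_iG=t\,y_i(x(w)),\qquad\partial_i^2G=-t^2\inp{\nabla y_i}{\nabla^2F_\rho(x(w))^{-1}\nabla y_i}.
\]
The unit ellipsoid of $\nabla^2F_\rho(x(w))$ centred at $x(w)$ lies in $\mathcal C$, where $y_i\geq0$. Hence $-\partial_i^2G\leq(\partial_iG)^2$. This means that $e^G$ is convex in each coordinate separately. Applying Jensen's inequality one coordinate at a time, we obtain
\begin{equation}\label{eq:jensen}
 e^{G(\one)}\leq\EE\,e^{G(w)}.
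\end{equation}

Let $\bar x=x(\one)$ and $p(w)=\min_{w'}\inp w{y(x_{w'})}$. Concavity of $e^{-F/\nu}$ gives $F(\delta\bar x+(1-\delta)x)\leq F(\bar x)+\nu\log(1/\delta)$ for all $x\in\mathcal C$. Using the points $\delta\bar x+(1-\delta)x_{w'}$ in the definition of $G$, we find that for $w\in\{0,2\}^k$,
\[
 G(w)\leq F_\rho(\bar x)+\nu\log(1/\delta)+\rho\max_{w'}\norm{x_{w'}}_2^2+2\delta t\inp\one{y(\bar x)}+tp(w).
\]
Substitute this and $G(\one)=F_\rho(\bar x)+t\inp\one{y(\bar x)}$ into~\eqref{eq:jensen}, use $\inp\one{y(\bar x)}\geq p_0$, and let $\rho\to0$. The result is
\[
 t(1-2\delta)p_0\leq\nu\log(1/\delta)+\log\EE\,e^{tp(w)}.
\]
Changing one coordinate of $w$ changes $p(w)$ by at most $2L$. The exponential moment form of the bounded differences inequality~\cite{McD} therefore gives $\log\EE e^{tp}\leq t\,\EE p+t^2L^2k/2$. Since $\EE p\leq p_0-\gamma k$, we conclude that
\[
 \nu\log(1/\delta)\geq t\gamma k/2-t^2L^2k/2=k\gamma^2/(8L^2).\qedhere
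\]
\end{proof}

The points $x_w$ will come from the true dual problem~\eqref{eq:dual}.

\begin{lemma}\label{lem:dominate}
Consider a model with error at most $\eps>0$ at $D=0$. If $h(A\otimes\II-\kappa\Delta)\leq0$, then $A(x)\succ A-2\eps\II$ for some $x\in\interior\mathcal C$.
\end{lemma}
\begin{proof}
By~\eqref{eq:dual}, $\inp AW\leq\psi_\kappa(W,0)$ on the compact set $\mathcal D_n$. The minimax theorem gives
\[
 \sup_{x\in\mathcal C}\lambda_{\min}(A(x)-A)=\min_{W\in\mathcal D_n}\sup_{x\in\mathcal C}\inp{A(x)-A}W\geq-\eps.
\]
The supremum over $\interior\mathcal C$ is the same.
\end{proof}

\subsection{Distortion matrices from induced matchings}

A matching in a graph is \emph{induced} if no other edge of the graph joins two of the vertices that it covers.

\begin{lemma}\label{lem:graph}
Consider a graph on $n$ vertices with maximum degree at most $d$, whose nonempty edge set $E$ is partitioned into $m$ induced matchings, some of which may be empty. Let $\Pi_j$ be the coordinate projector onto the vertices covered by the $j$-th matching, and let
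\[
 \Delta=\sum_{j=1}^m(\II-\Pi_j)\otimes e_je_j^\top.
\]
If $\kappa\geq2dr^2$, then every model of $\psi_\kappa$ with error at most $\eps=1/50$ at $D=0$ has parameter $\nu\geq c|E|-n$.
\end{lemma}
\begin{proof}
For $z\in\RR^E$, let $Z(z)=\sum_{\{a,b\}\in E}z_{ab}(e_ae_b^\top+e_be_a^\top)$. Call $z$ \emph{admissible} if $\norm z_\infty\leq r$ and $\norm{Z(z)}\leq r\sqrt{2dr}$.

Let $z$ be admissible and $Z=Z(z)$. As the matchings are induced, $\norm{\Pi_jZ\Pi_j}\leq r$. For a unit vector $v$ with $s=\norm{(\II-\Pi_j)v}_2$, it follows that
\[
 v^\dag(Z-\kappa(\II-\Pi_j))v\leq r+2\norm Zs-\kappa s^2\leq r+\norm Z^2/\kappa\leq2r.
\]
Thus $A=Z-3r\II$ satisfies $A\otimes\II-\kappa\Delta\preceq-r\II$. By~\eqref{eq:hmax}, Lemma~\ref{lem:dominate} applies to $A$. Hence each admissible $z$, including $z=0$, extends to a strictly feasible point of
\[
 \mathcal C'=\{(x,z)\in\mathcal C\times\RR^E:\ A(x)\succeq Z(z)-(3r+2\eps)\II\}.
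\]
Adding a log-determinant barrier to the barrier of $\mathcal C$ gives a barrier for $\mathcal C'$ with parameter $\nu+n$.

Next let $e=\{a,b\}$ lie in the $j$-th matching, and let $W_\pm=\frac12(e_a\pm e_b)(e_a\pm e_b)^\top$. The matrix $X=W_\pm\otimes e_je_j^\top$ has $\varphi(X)=\inp\Delta X=0$. Therefore $\inp{A(x)}{W_\pm}\leq\eps$ on $\mathcal C$. Since $\inp{Z(z)}{W_\pm}=\pm z_e$, we have $|z_e|\leq3r+3\eps\leq4r$ on $\mathcal C'$. So the $k=2|E|$ affine functions $y_{e,\pm}=4r\mp z_e$ are nonnegative on $\mathcal C'$. Their sum is the constant $4rk$.

Given $w\in\{0,2\}^k$, put $\zeta_e=(w_{e,+}-w_{e,-})/2$. These variables are independent and symmetric, take values in $\{0,\pm1\}$, and have $\EE\zeta_e^2=1/2$. Conditionally on their absolute values, $Z(\zeta)$ is a sum $\sum_e\pm Q_e$ with independent uniform signs, where $Q_e\in\HH^n$ and $\norm{\sum_eQ_e^2}\leq d$. The norm of such a sum exceeds $s$ with probability at most $2n\exp(-s^2/(2d))$~\cite[Theorem 4.1]{Tropp}. Hence $r\zeta$ is admissible with probability at least $3/4$.

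Assign to $w$ a point of $\mathcal C'$ with $z=r\zeta$ if this vector is admissible, and with $z=0$ otherwise. At these points $\norm y_\infty\leq5r$, and
\[
 \EE\inp wy=4rk-2\,\EE\inp\zeta z\leq4rk-2r\Bigl(\frac{|E|}2-\frac{|E|}4\Bigr)=4rk-\frac{rk}4.
\]
Lemma~\ref{lem:criterion}, with $L=5r$ and $\gamma=r/4$, gives $\nu+n\geq c|E|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose first that $\bar\kappa\geq Cr^2$, with $C$ large. We use the graphs of Ruzsa and Szemer\'edi~\cite{RS}. Let $N=\lfloor n_0/5\rfloor\geq1$ and $d=\lfloor\bar\kappa/(2r^2)\rfloor$. By Behrend's theorem~\cite{Behrend}, $\{1,\ldots,N\}$ has a subset of size $N\exp(-O(\sqrt{\log N}))$ with no nontrivial three-term arithmetic progression. If $C$ is large enough, we can thus choose such a subset $\mathcal S$ with exactly $d$ elements.

Form a bipartite graph with left vertices $\{1,\ldots,2N\}$ and right vertices $\{1,\ldots,3N\}$, whose edges are those of the matchings
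\[
 E_j=\{(j+s,\ j+2s):s\in\mathcal S\},\qquad j=1,\ldots,N.
\]
An edge determines $j$ and $s$, so there are $Nd$ edges, and every degree is at most $d$. If $(j+s,j+2s')$ is an edge with $s,s'\in\mathcal S$, then $2s'-s\in\mathcal S$, which forces $s=s'$. Hence each $E_j$ is induced.

Take $\lfloor n/(5N)\rfloor$ disjoint copies of this graph, merge the matchings with the same index, and add isolated vertices to reach $n$ vertices. The resulting graph has at least $nd/10$ edges, partitioned into $N\leq m$ induced matchings. Lemma~\ref{lem:graph} gives $\nu\geq cnd-n$. For large $C$ this is at least a constant times $n\bar\kappa/r^2$.

Suppose instead that $\bar\kappa<Cr^2$. It suffices to prove $\nu\geq cn/r^3$ for $\Delta=0$. Let $\eps=1/50$. Product states show that $\psi_\kappa(W,0)\leq-S(W)$. Testing the model at $W=e_ie_i^\top$ and at $W=\II/n$ shows that the functions $y_i=\eps-A(x)_{ii}$ satisfy $y\geq0$ and $\inp\one y\geq n\log n$ on $\mathcal C$. For $w\in\{0,2\}^n$, let $\xi$ be its fraction of nonzero entries, and put
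\[
 A_w=\tfrac12\diag(w)-\log\bigl(n(1+(e-1)\xi)\bigr)\II.
\]
Then $\tr e^{A_w}=1$, so $h(A_w\otimes\II)=0$ by~\eqref{eq:gibbs}. Lemma~\ref{lem:dominate} gives points $x_w$ with $y_i(x_w)\leq3\eps-(A_w)_{ii}\leq r$. Using $\log u\leq\log2+u/2-1$, $\EE\xi=1/2$ and $\EE\xi^2\leq3/8$, we get
\begin{align*}
 \tfrac1n\EE\inp w{y(x_w)}&\leq3\eps-1+\log n+2\,\EE[\xi\log(1+(e-1)\xi)]\\
 &\leq3\eps-1+\log n+\log2-\tfrac12+\tfrac38(e-1)\ \leq\ \log n-\tfrac1{10}.
\end{align*}
Lemma~\ref{lem:criterion}, with $L=r$ and $\gamma=1/10$, gives $\nu\geq cn/r^3$.\qed

\subsection{Comparison to prior works}

The lower bounds in~\cite{FS,HSF} use a criterion of Nesterov based on recession directions of a given set. Lemma~\ref{lem:criterion} is closer to the lower bound of Bubeck, Cohen, Lee and Li for $\ell_p$ balls~\cite{BCLL}, which also accumulates, over many coordinates, the curvature forced by the inscribed Hessian ellipsoids. Our criterion works with the optimal value as a function of the cost vector, and so applies directly to approximate models with auxiliary variables.

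\section{Concluding remarks}

The parameter $nm+1$ in~\cite{HSF} is optimal for the conditional entropy cone, but at moderate slopes the rate-distortion problem can be approximated with a much smaller one. For $m\leq n$ and inverse polynomial error, the worst-case saving for the slope-capped problem is a factor of $\max\{1,m/\kappa\}$, up to $n^{o(1)}$. Two questions remain.

\paragraph{Cost of an iteration}
Our results concern barrier parameters, and we make no claim about running time. Evaluating the barrier in Theorem~\ref{thm:upper} means solving two smooth convex problems, in matrices of orders $m$ and $n$, and we have not optimized the constants or the logarithmic factors. It would be useful to know whether these two matrices can be updated cheaply along the central path.

\paragraph{Exact models}
The parameter in Theorem~\ref{thm:upper} grows like $\log^2(1/\eps)$, so the theorem does not give an exact model. Example~\ref{ex:ef} is exact, but uses symmetry. We do not know whether every distortion matrix $0\preceq\Delta\preceq\II$ admits a $0$-model with parameter $(m+n\kappa)\operatorname{polylog}(nm\kappa)$.

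\appendix
\section{Proofs of Lemmas~\ref{lem:onevar}(ii) and~\ref{lem:saddle}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:onevar}(ii)]
We follow Epstein's argument~\cite{Epstein}. Write $\Imag Z=(Z-Z^\dag)/(2i)$, and suppose that $\Imag Z\succ0$. The formula
\[
 \log Z=\int_0^\infty\bigl((1+x)^{-1}\II-(Z+x\II)^{-1}\bigr)\,dx
\]
gives $\Imag\log Z\succ0$. Applied to $-Z$, whose logarithm is $\log Z-i\pi\II$, it gives $\Imag\log Z\prec\pi\II$. The eigenvalues of $L+\log Z$ therefore have imaginary parts in $(0,\pi)$. It follows that
\[
 \omega(z)=\tr\exp(L+\log(zY+G))
\]
maps the upper half-plane holomorphically into itself.

For real $z>1$ we have $\omega(z)=zv(1/z)$. The right-hand side is holomorphic on $|z|>1$, where $Y+G/z$ has positive definite Hermitian part, and it is real for real $z$. So $\omega$ continues analytically across $\RR\setminus[-1,1]$ with real values. Nevanlinna's representation theorem gives $\omega(z)=a_0z+a_1+\int(x-z)^{-1}d\mu(x)$ for a finite positive measure $\mu$ on $[-1,1]$. Thus
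\[
 v(s)=a_0+a_1s-\int\frac{s^2}{1-xs}\,d\mu(x),\qquad v^{(k)}(0)=-k!\int x^{k-2}\,d\mu(x)\quad(k\geq2),
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
The hypotheses imply $\phi_{tt}\geq0\geq\phi_{ss}$. Put $Q=(\phi_{tt}-\phi_{ss})(0,0)$. By Gr\"onwall's inequality, $\phi_{tt}(t,s)$ is within a factor $e^{12}$ of $\phi_{tt}(0,s)$, and $\phi_{ss}(t,s)$ is within a factor $e^{12}$ of $\phi_{ss}(t,0)$. Consider
\[
 a(s)=\phi(1,s)-2\phi(0,s)+\phi(-1,s)=\int_{-1}^1(1-|t|)\,\phi_{tt}(t,s)\,dt.
\]
This function is nonnegative and within a factor $e^{12}$ of $\phi_{tt}(0,s)$. Concavity in $s$ gives $a''(s)\leq-2\phi_{ss}(0,s)\leq CQ$. Hence, for $|s|\leq1$,
\[
 a(s)\leq a(s)+a(-s)\leq2a(0)+CQ\leq CQ.
\]
So $\phi_{tt}\leq CQ$ on the whole square. The same argument for $-\phi$, with the variables exchanged, gives $|\phi_{ss}|\leq CQ$. By hypothesis, the pure third and fourth derivatives are then bounded by $CQ$ as well.

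To bound $\phi_{tts}(0,0)$, define for $0<\tau\leq1$ the difference quotients
\[
 \mathsf T_\tau u=\frac{u(\tau)-2u(0)+u(-\tau)}{\tau^2},\qquad
 \mathsf S_\tau u=\frac{8u(\tau/2)-8u(-\tau/2)-u(\tau)+u(-\tau)}{6\tau}.
\]
On cubic polynomials they equal $u''(0)$ and $u'(0)$, respectively. Taylor's theorem therefore gives
\[
 |(\mathsf T_\tau-\mathsf T_{\tau/2})u|\leq C\tau^2\sup|u^{(4)}|,\qquad|(\mathsf S_\tau-\mathsf S_{\tau/2})u|\leq C\tau^3\sup|u^{(4)}|.
\]
We also have $|\mathsf T_\tau u|\leq4\tau^{-2}\sup|u|$ and $|\mathsf S_\tau u|\leq3\tau^{-1}\sup|u|$. Let $\mathsf T$ act on $t$ and $\mathsf S$ on $s$, so that they commute. Then
\[
 |\mathsf S_\tau\mathsf T_\tau\phi-\mathsf S_{\tau/2}\mathsf T_{\tau/2}\phi|
 \leq|\mathsf S_\tau(\mathsf T_\tau-\mathsf T_{\tau/2})\phi|+|\mathsf T_{\tau/2}(\mathsf S_\tau-\mathsf S_{\tau/2})\phi|\leq C\tau Q.
\]
Finally, $|\mathsf S_1\mathsf T_1\phi|=|\mathsf S_1a|\leq CQ$, and $\mathsf S_\tau\mathsf T_\tau\phi\to\phi_{tts}(0,0)$ as $\tau\to0$. Summing over $\tau=1,\frac12,\frac14,\ldots$ gives $|\phi_{tts}(0,0)|\leq CQ$. The bound on $\phi_{tss}(0,0)$ follows by symmetry.
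\end{proof}

\end{document}
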